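# Criteria for Generic Well-posedness of Perturbed Optimization Problems in Noncommutative $L^1$-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be the predual of a von Neumann algebra $M$ and let $p\ge1$. For $Z\subseteq X$ and an upper semicontinuous $J:Z\to\mathbb R$, consider the problem of maximizing $\|x-z\|^p+J(z)$ over $z\in Z$. We determine when the geometric assumptions in the generic well-posedness theorem of Peng, Li and Yao can be omitted in $X$. The problem is well-posed on a dense $G_\delta$-set of points $x$, for every compact $Z$ and every such $J$, if and only if $M$ has no nonzero finite-dimensional direct summand (for $p=1$), or none of dimension greater than one (for $p>1$). This covers the trace class on an infinite-dimensional Hilbert space. Compactness cannot be relaxed to weak compactness: whenever $\dim M\ge2$, there is a weakly compact convex set in which every $x\in X$ has more than one farthest point. The positive result for compact sets also holds for minimization, and in every separable symmetrically normed ideal on $\ell^2$ with strictly monotone norm.

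*Mathematics Subject Classification*: Primary 41A65, 46L52; Secondary 46B20, 47B10, 54E52.

*Key words and phrases*: Perturbed optimization problem, well-posedness, trace class, von Neumann algebra, Blaschke condition.

## 1. Introduction

Let $Z$ be a nonempty subset of a Banach space $X$, let $J:Z\to\mathbb R$, and let $p\ge1$. Given $x\in X$, we write $\max_J(x,Z)$ for the problem of attaining

$$\sup_{z\in Z}\{\|x-z\|^p+J(z)\},\tag{1.1}$$

and $\min_J(x,Z)$ for the corresponding minimization problem. For $J\equiv0$ these are the farthest and nearest point problems. A problem is *generalized well-posed* if every optimizing sequence has a convergent subsequence. It is *well-posed* if it has exactly one solution and all optimizing sequences converge to it.

Dense or generic existence of farthest points was proved by Edelstein [6] and Asplund [2] under convexity assumptions on the norm, and by Lau [11] for weakly compact sets. Bidaut [4] obtained generic well-posedness of (1.1) in reflexive, strictly convex Kadec spaces. Further results and counterexamples can be found in [3, 5].

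Peng, Li and Yao [12] removed reflexivity. Suppose that $Z$ is closed and relatively weakly compact, that $J$ is upper semicontinuous and bounded above, and that $X$ is Kadec. They showed that $\max_J(x,Z)$ is generalized well-posed for generic $x$. They obtained generic well-posedness when, in addition, $p>1$ and $X$ is *$J$-strictly convex* with respect to $Z$. This means that $J(z_1)\ne J(z_2)$ whenever $z_1\neq z_2$ are points of $Z$ and the segment $[z_1,z_2]$ lies on a sphere.

The trace class is a basic example of a nonreflexive Kadec space [1], so the first of these results applies to it. The second is very restrictive there. On a set of density operators, for example, $J$-strict convexity holds only if $J$ is injective.

The purpose of this paper is to find how far these assumptions can be removed in the trace class and, more generally, in the predual $X$ of a von Neumann algebra $M$. Let $\nu(M)$ be the supremum of the dimensions of the finite-dimensional direct summands of $M$. We prove the following.

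* If $\nu(M)=0$, or if $\nu(M)=1$ and $p>1$, then $\max_J(x,Z)$ is generically well-posed for every compact $Z$ and every upper semicontinuous $J$. In all other cases some such problem is ill-posed at every $x$ (Theorem 4.1).
* If $\dim M\ge2$, then in some weakly compact convex set every $x$ has more than one farthest point (Theorem 4.2(i)).
* If $M$ is not atomic, then in some closed relatively weakly compact set no $x$ has a farthest point (Theorem 4.2(ii)). Atomic algebras have Kadec preduals. Thus, among preduals, the generalized well-posedness theorem of [12] already covers every space in which its conclusion holds for all $Z$ and $J$.

The first result rests on a geometric fact. If $\nu(M)=0$ and $Z$ is compact, then for generic $x$ the triangle inequality is strict for all pairs of distinct points of $x-Z$ (Theorem 3.1). This may be unexpected in the trace class, whose unit ball has only rank-one extreme points. The statement is false in $\ell^1$ and for the trace norm on $n\times n$ matrices. We also prove it for separable symmetrically normed ideals with strictly monotone norm (Theorem 3.2).

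The closest earlier work known to us concerns nearest points. Stechkin [16] proved their generic uniqueness for boundedly compact sets in strictly convex spaces. Rozema [14] dispensed with strict convexity in nonatomic Lebesgue–Bochner spaces $L^1(\mu;E)$, for a class of sets containing the finite-dimensional subspaces. The commutative case of our positive result is in the spirit of his work, and our contribution is the noncommutative case.

For finite algebras we adapt the commutative idea of changing a function on a set of small measure. The trace class is atomic and needs a different method. There, and in all properly infinite algebras, we add a small arrow-shaped matrix with diagonal $\varepsilon^2/j^2$. Equality in the triangle inequality then produces a bounded holomorphic function with too many zeros, as in the complex-analytic proof of the Müntz–Szász theorem [15, Chapter 15].

## 2. Preliminaries

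Complex Banach spaces are regarded as real ones when convexity is discussed. The closed unit ball of $X$ is $\mathbf B_X$, and all sets $Z$ are nonempty. Put

$$\rho(u_1,u_2)=\|u_1\|+\|u_2\|-\|u_1+u_2\|.$$

We call $u_1,u_2$ *aligned* if $\rho(u_1,u_2)=0$.

**Definition 2.1.** For $Z\subseteq X$, let

$$\Gamma(Z)=\{x\in X:\ \rho(x-z_1,x-z_2)>0\ \text{ for all distinct }z_1,z_2\in Z\}.$$

The space $X$ is *generically strictly convex on compact sets* (GSC) if $\Gamma(Z)$ is a dense $G_\delta$-subset of $X$ for every compact $Z$.

Our reference for von Neumann algebras is [17]. The predual $M_*$ consists of the normal functionals on $M$. It is an $M$-bimodule with involution:

$$(kxl)(w)=x(lwk),\qquad x^*(w)=\overline{x(w^*)}\qquad(k,l,w\in M).$$

For $M=B(H)$ these are the usual operations on trace class operators. We write $|x|$ for the modulus of $x$ and $s(\psi)$ for the support of a positive functional $\psi$. The map $x\mapsto|x|$ is norm continuous [17, Proposition III.4.10]. The polar decomposition and the Cauchy–Schwarz inequality give

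$$xk=0\iff s(|x|)k=0,\qquad\qquad \|kx\|^2\le\|x\|\,|x^*|(k^*k).\tag{2.1}$$

A direct summand of $M$ is an algebra $cM$ with $c$ a central projection. Since $\|x\|=\|cx\|+\|(1-c)x\|$, we have

$$\rho(u_1,u_2)=\rho(cu_1,cu_2)+\rho((1-c)u_1,(1-c)u_2).\tag{2.2}$$

Dimensions of algebras are complex dimensions. An algebra is *diffuse* if it has no minimal projections, and *atomic* if it is a direct sum of algebras $B(H)$.

The next three propositions are known. For matrices, the first underlies the description of flat parts of the nuclear norm sphere in [9]. We include its short proof.

**Proposition 2.1.** *If $x\in M_*$, $v\in\mathbf B_M$ and $\operatorname{Re}x(v^*)=\|x\|$, then $x=v|x|$ and $|x|=v^*x$. If $u_1,u_2\in M_*$ are aligned, then $|u_1+u_2|=|u_1|+|u_2|$, and there is $v\in\mathbf B_M$ with*

$$u_i=v|u_i|,\qquad |u_i|=v^*u_i\qquad(i=1,2).\tag{2.3}$$

*Proof.* Let $x=v_0|x|$ be the polar decomposition. For both $k=v-v_0$ and $k=1-v^*v_0$ we have
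$$|x|(k^*k)\le2\|x\|-2\operatorname{Re}|x|(v^*v_0)=0.$$
Hence $k|x|=0$, which is the first assertion. For the second, choose $v\in\mathbf B_M$ with $(u_1+u_2)(v^*)=\|u_1+u_2\|$ and apply the first to $u_1$, $u_2$ and $u_1+u_2$. ∎

**Proposition 2.2** (Fort [7]). *An upper semicontinuous map from a Banach space to the nonempty compact subsets of a metric space is lower semicontinuous at every point of a residual set.*

**Proposition 2.3.** *Let $N$ be a diffuse von Neumann algebra with a faithful normal state $\psi$.*

(i) *For $0<t<1$ there are commuting projections $e_n\in N$, independent with respect to $\psi$, such that $\psi(e_n)=t$ and $e_n\to t1$ in the weak\* topology.*

(ii) *There is a faithful normal state $\psi'$ on $N$ whose centralizer $\{k:k\psi'=\psi'k\}$ is diffuse.*

Part (i) holds because a maximal abelian subalgebra of $N$ is $L^\infty$ of a nonatomic probability space. Part (ii) is [10, Lemma 2.1], and it is used only in Theorem 4.2(ii).

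## 3. Generic Strict Convexity Results

For a Banach space $X$, let $\Omega=\{(a,b)\in X^2:a\ne b\}$. For compact $P\subseteq\Omega$, the set

$$A(P)=\{y\in X:\ \rho(a+y,b+y)=0\ \text{ for some }(a,b)\in P\}$$

is closed. Call an open set $V\subseteq\Omega$ *removable* if $0\notin\operatorname{int}A(P)$ for every compact $P\subseteq V$.

**Lemma 3.1.** *If $\Omega$ is covered by removable sets, then $X$ is GSC.*

*Proof.* For compact $Z$, the complement of $\Gamma(Z)$ is $\bigcup_nA(P_n)$, where
$$P_n=\{(-z_1,-z_2):z_1,z_2\in Z,\ \|z_1-z_2\|\ge1/n\}.$$
It therefore suffices to show that $A(P)$ has empty interior for every compact $P\subseteq\Omega$.

Suppose otherwise. Translating $P$ along the diagonal, we may assume that $0\in\operatorname{int}A(P)$. Write $P$ as a finite union of compact sets $Q_i$, each contained in a removable set $V_i$. Choose an open ball $O\subseteq A(P)$ about $0$ such that $Q_i+(x,x)\subseteq V_i$ for all $x\in O$ and all $i$. The closed sets $A(Q_i)$ cover $O$, so one of them has an interior point $x\in O$. Then $0\in\operatorname{int}A(Q_i+(x,x))$, a contradiction. ∎

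The next lemma represents a pair of forms by one operator, as in Pusz and Woronowicz [13].

**Lemma 3.2.** *Let $0<\varepsilon<1$ and $\sigma_j=\varepsilon^2/j^2$. Let $\alpha,\gamma$ be positive semidefinite sesquilinear forms on a complex vector space $E$. Suppose that $\xi,\eta,w_j\in E$ satisfy*

$$\alpha(w_j,\cdot)+\sigma_j\gamma(w_j,\cdot)=\sigma_j\gamma(\xi,\cdot)\quad\text{and}\quad\gamma(w_j,\eta)=0\qquad(j\ge1).$$

*Then $\gamma(\xi,\eta)=0$.*

*Proof.* Pass to the Hilbert space obtained from $(E,\alpha+\gamma)$ by separation and completion. There $\gamma$ is represented by an operator $G$ with $0\le G\le1$, and $\alpha$ by $1-G$. Thus
$$w_j=\sigma_j(1-G+\sigma_jG)^{-1}G\xi.$$
Let $\mu$ be the complex spectral measure of $G$ associated with $\xi,\eta$, and put

$$f(\zeta)=\int_{[0,1]}\frac{r^2}{1-r+\zeta^2r}\,d\mu(r),\qquad\operatorname{Re}\zeta>0.$$

This function is holomorphic. Since $\gamma(w_j,\eta)=\sigma_jf(\varepsilon/j)$, it vanishes at all the points $\varepsilon/j$.

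For $0<r\le1$ and $s=\sqrt{(1-r)/r}$,
$$|1-r+\zeta^2r|=r\,|\zeta+is|\,|\zeta-is|\ge r\,|\zeta|\operatorname{Re}\zeta.$$
On the disc $|\zeta-1|<1$ we have $\operatorname{Re}\zeta>|\zeta|^2/2$, so $|\zeta^3f(\zeta)|\le2\|\mu\|$ there. The distances of the zeros $\varepsilon/j$ from the boundary of this disc have infinite sum. By the Blaschke condition [15, Theorem 15.23], $f$ vanishes on the disc, and hence identically. Dominated convergence now gives

$$\gamma(\xi,\eta)=\int r\,d\mu(r)=\lim_{\zeta\to+\infty}\zeta^2f(\zeta)=0.\qquad∎$$

**Lemma 3.3.** *Let $t_0,t_1,\dots\in M$ be isometries with mutually orthogonal ranges, let $\psi$ be a normal state, and let $\sigma_j$ be as in Lemma 3.2. Put*

$$y=\sum_{j\ge1}\sigma_j\,t_j\,\psi\,(t_j+t_0)^*.\tag{3.1}$$

*If $a,b\in M_*$ and the functionals $u_1=t_0at_0^*+y$ and $u_2=t_0bt_0^*+y$ are aligned, then $(a-b)s(\psi)=0$.*

*Proof.* Take $v$ as in (2.3). Set
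$$\Delta=u_1-u_2=t_0(a-b)t_0^*,\qquad\chi=|u_1|-|u_2|,\qquad w_j=v^*t_j-t_j\quad(j\ge1).$$
Then $\chi=\chi^*=v^*\Delta$ and $\Delta=v\chi$. Since $\Delta t_j=\Delta^*t_j=0$, we obtain

$$\chi w_j=\Delta^*t_j-v^*\Delta t_j=0.\tag{3.2}$$

By (3.1), $u_1t_j=\sigma_jt_j\psi$ and $u_1^*t_j=\sigma_j(t_j+t_0)\psi$. Since $|u_1|v^*=u_1^*$ and $|u_1|=v^*u_1$, it follows that

$$|u_1|w_j=u_1^*t_j-v^*u_1t_j=\sigma_j(t_0-w_j)\psi.\tag{3.3}$$

Define positive semidefinite forms on $M$ by
$$\alpha(w,k)=|u_1|(wk^*),\qquad\gamma(w,k)=\psi(k^*w).$$
Evaluating (3.3) at $k^*$ gives $\alpha(w_j,k)+\sigma_j\gamma(w_j,k)=\sigma_j\gamma(t_0,k)$.

Let $q=s(|\chi|)$. By (3.2) and (2.1), $qw_j=0$, so $\gamma(w_j,qt_0)=0$. Lemma 3.2, with $\xi=t_0$ and $\eta=qt_0$, yields $\psi(t_0^*qt_0)=0$. Thus $qt_0s(\psi)=0$, and

$$(a-b)s(\psi)=t_0^*v\,\chi\, t_0s(\psi)=0.\qquad∎$$

**Lemma 3.4.** *If $M$ is properly infinite and $X=M_*$, then $\Omega$ is removable.*

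*Proof.* Let $P\subseteq\Omega$ be compact and nonempty. Take a dense sequence $(d_n)_{n\ge1}$ in $\{a-b:(a,b)\in P\}$ and put $\psi=\sum_n2^{-n}|d_n|/\|d_n\|$. By (2.1) and continuity,
$$(a-b)s(\psi)=a-b\ne0\quad\text{for all }(a,b)\in P.$$

The algebra $M$ contains $B(\ell^2)$ as a unital von Neumann subalgebra. Choose the isometries $t_j$ in this subalgebra and define $y$ by (3.1). Then $\|y\|\le2\sum_j\sigma_j<4\varepsilon^2$. By Lemma 3.3 and compactness,

$$\min_{(a,b)\in P}\rho(t_0at_0^*+y,\ t_0bt_0^*+y)>0.\tag{3.4}$$

Choose unitaries $v_n\in B(\ell^2)$ such that $k_n=v_nt_0$ fixes the first $n$ basis vectors. The isometries $k_n$ tend to $1$ $\sigma$-strongly. By (2.1),

$$\|k_nak_n^*-a\|\le\|(k_n-1)a\|+\|(k_n-1)a^*\|\to0\tag{3.5}$$

for each $a\in X$. The convergence is uniform on compact sets, because the maps $a\mapsto k_nak_n^*$ are contractions.

Put $y_n=v_nyv_n^*$. Conjugation by $v_n$ preserves $\rho$ and sends $t_0at_0^*+y$ to $k_nak_n^*+y_n$. Since $\rho$ is Lipschitz, (3.4) and (3.5) show that $y_n\notin A(P)$ for large $n$. Finally, $\|y_n\|<4\varepsilon^2$, and $\varepsilon$ is arbitrary. ∎

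**Lemma 3.5.** *Let $M$ be diffuse with a faithful normal tracial state $\tau$, and let $X=M_*$. Then every point of $\Omega$ has a removable neighbourhood.*

*Proof.* Identify $X$ with $L^1(M,\tau)$, and compute in the $*$-algebra of operators affiliated with $M$. Fix $(a_0,b_0)\in\Omega$ and put $m=(a_0+b_0)/2$. Choose $R\ge1$ so that the spectral projection $q=1_{[0,R]}(|m|)$ satisfies $(a_0-m)q\ne0$. We shall use perturbations $-me$, where $e\le q$ is a projection. They satisfy

$$\|me\|_\infty\le R,\qquad\|me\|_1\le R\,\tau(e).\tag{3.6}$$

For $a\in X$, define the positive operator
$$D(a)=q(a-m)^*(1+aa^*)^{-1}(a-m)q.$$
Then $D(m)=0$ and $D(a_0)\ne0$.

The map $D:X\to X$ is continuous. To see this, let $\tilde a=\begin{pmatrix}0&a\\a^*&0\end{pmatrix}$. Up to scalar factors, the entries of $(\tilde a+i)^{-1}$ are
$$(1+aa^*)^{-1},\quad(1+aa^*)^{-1}a,\quad a^*(1+aa^*)^{-1},\quad(1+a^*a)^{-1}.$$
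By the resolvent identity they are Lipschitz functions of $a$ in the $L^1$-norm. Now expand $D(a)$, using the boundedness of $mq$ and the identity $a^*(1+aa^*)^{-1}a=1-(1+a^*a)^{-1}$.

Let $e\le q$ be a projection, let $a\in X$, and put $u=a-me$ and $C=2+2R^2$. By (3.6),
$$C^{-1}(1+aa^*)\le1+uu^*\le C(1+aa^*).$$
Also $ue=(a-m)qe$ and $|u|^2(1+|u|^2)^{-1}=u^*(1+uu^*)^{-1}u$. Since inversion reverses order,

$$C^{-1}eD(a)e\le e\,|u|^2(1+|u|^2)^{-1}e\le C\,eD(a)e.\tag{3.7}$$

As $t\ge t^2/(1+t^2)$ for $t\ge0$, this gives the lower bound

$$\tau(e|a-me|)\ge C^{-1}\tau(eD(a)).\tag{3.8}$$

For an upper bound, choose $0<\delta\le1$ with $6\delta<C^{-1}\tau(D(a_0))$. By dominated convergence, there is $L\ge R$ with $4\tau(|m|^2(L+|m|)^{-1})<\delta$. Put $S=4L^2/\delta$. We split the integral

$$\tau(e|u|)=\frac2\pi\int_0^\infty\tau\big(e\,|u|^2(s^2+|u|^2)^{-1}\big)\,ds$$

at $\delta$ and $S$. The first part is at most $\delta\tau(e)$. On the second interval $s^2+t^2\ge\delta^2(1+t^2)$, so (3.7) bounds the second part by $CS\delta^{-2}\tau(eD(a))$.

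For the third part, use $|u|^2\le2|a|^2+2R^2$ and the operator monotonicity of $r\mapsto r/(s^2+r)$. This bounds it by $\tau(e\,\theta(2|a|^2+2R^2))$, where
$$\theta(r)=\frac2\pi\int_S^\infty\frac{r\,ds}{s^2+r}\le\min\{\sqrt r,\ r/S\}.$$
Considering $0\le t\le L$ and $t\ge L$ separately, we find that $\theta(2t^2+2R^2)\le\delta+4t^2/(L+t)$. Altogether,

$$\tau(e|a-me|)\le\tau(eU(a)),\qquad U(a):=2\delta+CS\delta^{-2}D(a)+4|a|^2(L+|a|)^{-1}.\tag{3.9}$$

The map $U:X\to X$ does not depend on $e$. It is continuous, because $a\mapsto|a|$ is continuous and
$$|a|^2(L+|a|)^{-1}=|a|-L+L^2(L+|a|)^{-1}.$$
Moreover, $\tau(U(m))<3\delta$.

Now put
$$h(a,b)=C^{-1}D(a)-2q\,U\Big(\frac{a+b}2\Big)q,\qquad V=\{(a,b)\in\Omega:\tau(h(a,b))>0\}.$$
The set $V$ is open, and it contains $(a_0,b_0)$ by the choice of $\delta$. If $a-me$ and $b-me$ are aligned, then Proposition 2.1 gives $|a-me|\le2|(a+b)/2-me|$. By (3.8) and (3.9), this implies

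$$\tau(e\,h(a,b))\le0.\tag{3.10}$$

Let $P\subseteq V$ be compact and let $0<t<1$. Proposition 2.3(i), applied to $qMq$, gives projections $e_n\le q$ with $\tau(e_n)\le t$ and $e_n\to tq$ in the weak\* topology. As $h(P)$ is compact,
$$\tau(e_nh(a,b))\to t\,\tau(h(a,b))\quad\text{uniformly on }P.$$
The limit has a positive minimum on $P$. Thus, for large $n$, (3.10) fails throughout $P$ with $e=e_n$, and so $-me_n\notin A(P)$. Since $\|me_n\|_1\le Rt$ and $t$ is arbitrary, $V$ is removable. ∎

**Theorem 3.1.** *The predual $X$ of a von Neumann algebra $M$ is GSC if and only if $\nu(M)=0$.*

*Proof.* Suppose that $\nu(M)=0$, and let $(a_0,b_0)\in\Omega$. Every von Neumann algebra is a direct sum of a properly infinite algebra and algebras with faithful normal tracial states. Choose one of these summands $cM$ with $ca_0\ne cb_0$.

If $cM$ is finite, then it is diffuse, since the central support of a minimal projection would give a finite-dimensional summand. So Lemma 3.4 or Lemma 3.5 gives a removable neighbourhood $V_c$ of $(ca_0,cb_0)$ for the space $cX$. By (2.2), the set $\{(a,b):(ca,cb)\in V_c\}$ is removable for $X$. Lemma 3.1 now applies.

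Conversely, let $cM\neq0$ be finite-dimensional and let $Z=\mathbf B_{cX}$. Given $x$, take $z=-cx/\|cx\|$, or any unit vector of $cX$ if $cx=0$. Then $x$ and $x-z$ are aligned. Hence $\Gamma(Z)=\emptyset$. ∎

The method of Lemma 3.3 also applies to other norms. A symmetrically normed ideal of operators on complex $\ell^2$ (see [8, Chapter III]) has *strictly monotone* norm if $\|a\|<\|b\|$ whenever the singular values satisfy $s_n(a)\le s_n(b)$ for all $n$, with strict inequality for some $n$. Separable examples which are not strictly convex include the Lorentz ideals with norm $\sum_n n^{-\beta}s_n(a)$, $0<\beta\le1$.

**Theorem 3.2.** *Every separable symmetrically normed ideal $X$ on $\ell^2$ with strictly monotone norm is GSC.*

*Proof.* We use three standard facts from [8, Chapters II and III].

* Finite rank operators are dense in $X$.
* Every real continuous functional on $X$ has the form $u\mapsto\operatorname{Re}\operatorname{tr}(g^*u)$, where $g$ is bounded. Here $g^*u$ and $ug^*$ are of trace class and have equal traces for all $u\in X$.
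* Compact operators $0\le A\le B$ with the same eigenvalue sequence are equal.

We first verify (2.3) for aligned $u_1,u_2\in X$. Let $g$ represent a common norming functional, with polar decomposition $g=v|g|$, and let $u$ be either $u_i$. For every contraction $w$,
$$\operatorname{Re}\operatorname{tr}(g^*uw)\le\|u\|=\operatorname{Re}\operatorname{tr}(g^*u).$$
Hence $g^*u\ge0$, and similarly $ug^*\ge0$.

In the $2\times2$ notation of Lemma 3.5, this says that $\tilde g\tilde u\ge0$. Thus the self-adjoint operators $\tilde g$ and $\tilde u$ commute, and $\tilde v\tilde u=\operatorname{sgn}(\tilde g)\tilde u\ge0$. In particular $v^*u\ge0$.

Since $g^*vv^*u=g^*u$, we have $\|vv^*u\|=\|u\|$. By strict monotonicity, the operators $u^*vv^*u\le u^*u$ have the same eigenvalues, so they are equal. Hence $vv^*u=u$ and $v^*u=|u|$, which is (2.3).

Now let $\psi$ be a positive injective diagonal operator of trace one, and define $y$ by (3.1). The series converges in trace norm, hence in $X$. Suppose that $u_1=t_0at_0^*+y$ and $u_2=t_0bt_0^*+y$ are aligned. The identities (3.2) and (3.3) were algebraic consequences of (2.3), so they remain valid.

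Let $\psi\xi=\lambda\xi$ with $\lambda>0$. Apply Lemma 3.2 on $\ell^2$ to the forms $\langle|u_1|\,\cdot,\cdot\rangle$ and $\lambda\langle\cdot,\cdot\rangle$, with the vectors $t_0\xi$, $\chi^2t_0\xi$ and $w_j\xi$ in place of $\xi$, $\eta$ and $w_j$. It gives $\chi t_0\xi=0$. Such eigenvectors span a dense subspace, so $\chi t_0=0$ and $a=b$.

Thus (3.4) holds for every nonempty compact $P\subseteq\Omega$. The convergence (3.5) holds by the density of finite rank operators. The proof of Lemma 3.4 now shows that $\Omega$ is removable, and Lemma 3.1 applies. ∎

## 4. Generic Well-posedness and Ill-posedness Results

From now on, $J$ is upper semicontinuous in maximization problems and lower semicontinuous in minimization problems.

**Lemma 4.1.** *Let $Z$ be a compact subset of a Banach space $X$, and let $F(x)$ be the solution set of $\max_J(x,Z)$, or that of $\min_J(x,Z)$.*

(i) *The problem is well-posed exactly when $F(x)$ is a singleton. The set of such $x$ is a $G_\delta$-set.*

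(ii) *For all $x$ in a residual set and all $z_1,z_2\in F(x)$, the vectors $x-z_1$ and $x-z_2$ are aligned. If $p>1$, they also have equal norms.*

*Proof.* The optimal value is continuous in $x$, and cluster points of optimizing sequences are solutions. Hence $F$ has nonempty values and closed graph, so it is upper semicontinuous. The sets $\{x:\operatorname{diam}F(x)<1/n\}$ are therefore open, and (i) follows.

For (ii), by Proposition 2.2 it suffices to consider a point $x$ at which $F$ is lower semicontinuous. Put $N=\|\cdot\|^p$ and $u_i=x-z_i$. Fix $h\in X$ and $t_n\downarrow0$. Choose $z^n\in F(x+t_nh)$ with $z^n\to z_2$, and put $u^n=x-z^n$.

In the maximization case, adding the optimality inequalities for $z_1$ at $x$ and for $z^n$ at $x+t_nh$ gives

$$N(u^n+t_nh)-N(u^n)\ge N(u_1+t_nh)-N(u_1).$$

In the minimization case the inequality is reversed. For $s>t_n$, convexity gives

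$$\frac{N(u^n)-N(u^n-sh)}s\le\frac{N(u^n+t_nh)-N(u^n)}{t_n}\le\frac{N(u^n+sh)-N(u^n)}s.$$

Let $n\to\infty$ and then $s\downarrow0$. For the one-sided directional derivatives, we get $N'(u_1;h)\le N'(u_2;h)$ in the first case and $-N'(u_2;-h)\le N'(u_1;h)$ in the second.

These inequalities hold for every $h$, so there is $f\in\partial N(u_1)\cap\partial N(u_2)$. In the first case any element of $\partial N(u_1)$ will do. In the second, use the Hahn–Banach sandwich theorem.

A subgradient $f$ of $N$ at $u$ satisfies $f(u)=\|f\|\,\|u\|$. It also satisfies $\|f\|=p\|u\|^{p-1}$ if $u\ne0$ or $p>1$. So either $u_1=0$, or $f/\|f\|$ norms both $u_1$ and $u_2$. In both cases the vectors are aligned. For $p>1$ the formula for $\|f\|$ gives $\|u_1\|=\|u_2\|$. ∎

**Lemma 4.2.** *Let $X=M_*$. For every $x\in X$ there is a linear isometry $T_x$ of $X$ into itself such that, for every normal state $\phi$, the functional $z=T_x\phi$ satisfies*

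$$\|x+sz\|=\|x\|+s\qquad(s\ge0),\tag{4.1}$$

$$|z(w)|^2\le2\phi(w^*w+ww^*)\qquad(w\in M),\tag{4.2}$$

$$\phi\le|z|+|z^*|.\tag{4.3}$$

*Proof.* The set $\{v\in\mathbf B_M:x(v^*)=\|x\|\}$ is a nonempty weak\* compact face of $\mathbf B_M$. So it contains an extreme point $v$ of $\mathbf B_M$. By Kadison's description of extreme points [17, Theorem I.10.2], $v$ is a partial isometry with $(1-v^*v)M(1-vv^*)=0$. If $c$ is the central support of $1-vv^*$, then
$$cv^*v=c,\qquad(1-c)vv^*=1-c.$$
Consequently, $T_xa=cva+a(1-c)v$ defines a linear isometry.

For $z=T_x\phi$ we have $z(v^*)=\phi(c)+\phi(1-c)=1$, which gives (4.1). The Cauchy–Schwarz inequality gives $|z(w)|\le\phi(ww^*)^{1/2}+\phi(w^*w)^{1/2}$, and hence (4.2). By Proposition 2.1, $|z|=v^*z$ and $|z^*|=vz^*$. Thus $\phi=c|z|+(1-c)|z^*|$, which implies (4.3). ∎

We can now prove the main theorem.

**Theorem 4.1.** *Let $X$ be the predual of a von Neumann algebra $M$, and let $p\ge1$.*

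(i) *Suppose that $\nu(M)=0$, or that $\nu(M)=1$ and $p>1$. Then, for every compact $Z\subseteq X$ and every upper semicontinuous $J:Z\to\mathbb R$, the points $x$ at which $\max_J(x,Z)$ is well-posed form a dense $G_\delta$-subset of $X$. The same holds for $\min_J(x,Z)$ with $J$ lower semicontinuous.*

(ii) *In all other cases there are a compact convex set $Z$ and a continuous $J$ such that $\max_J(x,Z)$ has more than one solution for every $x\in X$. If $\nu(M)\ge2$, one can take $J\equiv0$.*

*Proof.* (i) Choose a central projection $c$ with $\dim cM=\nu(M)\le1$. Then $\nu((1-c)M)=0$. By Theorem 3.1, the condition
$$(1-c)x\in\Gamma((1-c)Z),$$
with $\Gamma$ taken in $(1-c)X$, defines a residual subset of $X$.

Let $x$ belong to this set and to the set of Lemma 4.1(ii), and let $z_1,z_2$ be solutions. By (2.2), $(1-c)z_1=(1-c)z_2$. If $c=0$, this says that $z_1=z_2$. Otherwise $p>1$, so $c(x-z_1)$ and $c(x-z_2)$ are aligned vectors of equal norm in $cX\cong\mathbb C$. They are therefore equal, and again $z_1=z_2$. Lemma 4.1(i) completes the proof of (i).

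(ii) Suppose that $\nu(M)\ge2$. Take a summand $cM$ with $2\le\dim cM<\infty$, two distinct states $\phi_1,\phi_2$ on it, and $Z=\mathbf B_{cX}$. Apply Lemma 4.2 to $cM$. The points $-T_{cx}\phi_1$ and $-T_{cx}\phi_2$ of $Z$ are distinct, and both are at the maximal distance $\|x\|+1$ from $x$.

If $\nu(M)=1$ and $p=1$, take $cM\cong\mathbb C$, $Z=\mathbf B_{cX}$ and $J(z)=-\|z\|$. The objective is at most $\|x\|$. It takes this value at $z=0$ and at $z=-cx/\|cx\|$, or at every $z\in Z$ if $cx=0$. ∎

The next theorem shows that part (i) does not extend to the class of sets considered in [12].

**Theorem 4.2.** *Let $X$ be the predual of a von Neumann algebra $M$.*

(i) *If $\dim M\ge2$, there is a weakly compact convex set $Z\subseteq X$ in which every $x\in X$ has more than one farthest point.*

(ii) *If $M$ is not atomic, there is a closed, relatively weakly compact set $Z\subseteq X$ in which no $x\in X$ has a farthest point.*

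*Proof.* For a positive normal functional $\omega$, put
$$W(\omega)=\{z\in\mathbf B_X:\ |z(w)|^2\le2\omega(w^*w+ww^*)\ \text{ for all }w\in M\}.$$
This set is closed, convex and symmetric. Let $\iota$ be the canonical map of $M$ into the Hilbert space defined by the quadratic form $2\omega(w^*w+ww^*)$. Then $W(\omega)$ lies in the image of a Hilbert space ball under $\iota^*$, so it is weakly compact. By (4.2), it contains $T_x\phi$ for every $x$ and every normal state $\phi\le\omega$.

(i) Take distinct normal states $\phi_1,\phi_2$ and put $Z=W(\phi_1+\phi_2)$. By (4.1), $-T_x\phi_1$ and $-T_x\phi_2$ are distinct farthest points from $x$.

(ii) The algebra $M$ has a nonzero diffuse summand. Let $q$ be the support of a normal state of that summand. By Proposition 2.3(ii), $qMq$ has a faithful normal state $\psi$ with diffuse centralizer. Extend it to $M$ by $\psi(w)=\psi(qwq)$.

Choose independent commuting projections $e_n$ in this centralizer with $\psi(e_n)=1/10$. Then $\phi_n=10\,e_n\psi e_n$ is a normal state with $\phi_n\le10\psi$. Let $Z$ be the norm closure of
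$$\{-(1-1/n)T_x\phi_n:\ n\ge1,\ x\in X\}.$$
Then $Z\subseteq W(10\psi)$, and (4.1) gives $\sup_{z\in Z}\|x-z\|=\|x\|+1$ for every $x$. It remains to show that $Z$ has no element of norm one.

Otherwise, some sequence $z_k=T_{x_k}\phi_{n_k}$ with $n_1<n_2<\cdots$ converges in norm. Then $\omega_k=|z_k|+|z_k^*|$ converges to a positive functional $\omega$ with $\omega(1)=2$. Choose a set $I$ of three indices $k$ with $\|\omega_k-\omega\|<1/10$. The projections
$$r_k=e_{n_k}\prod_{l\in I\setminus\{k\}}(1-e_{n_l}),\qquad k\in I,$$
are mutually orthogonal, and $\phi_{n_k}(r_k)=0.81$. By (4.3), $\omega(r_k)>0.71$ for each $k\in I$. Hence $\omega(1)>2.13$, a contradiction. ∎

We close with three consequences.

**Corollary 4.1.** *Let $p\ge1$. Let $X$ be the predual of a von Neumann algebra with $\nu(M)=0$, or an ideal as in Theorem 3.2.*

(i) *If $Z$ is compact, then $\max_J(x,Z)$ and $\min_J(x,Z)$, with $J$ upper and lower semicontinuous respectively, are well-posed on dense $G_\delta$-sets. If $Z$ is $\sigma$-compact, each has at most one solution for all $x$ in a residual set.*

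(ii) *If $Z$ is boundedly compact, in particular if it is a finite-dimensional subspace, then all $x$ in a residual set have exactly one nearest point in $Z$.*

*Proof.* The compact case follows from Theorems 3.1 and 3.2 and Lemma 4.1. If $Z$ is an increasing union of compact sets $Z_n$, then two solutions over $Z$ are also solutions over some $Z_n$. This proves (i). Assertion (ii) follows, because a boundedly compact set is $\sigma$-compact and contains a nearest point to every $x$. ∎

**Corollary 4.2.** *Let $X$ be the trace class on an infinite-dimensional Hilbert space, and let $p\ge1$. Let $Z$ be closed, relatively weakly compact and $\sigma$-compact in norm, and let $J$ be upper semicontinuous and bounded above. Then $\max_J(x,Z)$ is well-posed for all $x$ in a residual set. The assumption of $\sigma$-compactness cannot be omitted, even for convex $Z$ and $J\equiv0$.*

*Proof.* Since $X$ is Kadec, the problem is generalized well-posed on a dense $G_\delta$-set by [12, Corollary 3.1(i)]. Combine this with Corollary 4.1(i). The last assertion is Theorem 4.2(i). ∎

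**Corollary 4.3.** *Let $G$ be a nontrivial locally compact group and let $p\ge1$. In the Fourier algebra $A(G)$, the problem $\max_J(x,Z)$ is generically well-posed for every compact $Z$ and every upper semicontinuous $J$ if and only if $G$ is not compact.*

*Proof.* The space $A(G)$ is the predual of the group von Neumann algebra $M$. If $G$ is compact, the Peter–Weyl theorem gives $\nu(M)\ge2$. Conversely, if $\nu(M)>0$, the regular representation has a nonzero finite-dimensional subrepresentation. Its matrix coefficients vanish at infinity, while the sum of their squared moduli is a positive constant. So $G$ is compact. Now apply Theorem 4.1. ∎

## References

1. J. Arazy, More on convergence in unitary matrix spaces, *Proc. Amer. Math. Soc.*, **83** (1981), 44–48.

2. E. Asplund, Farthest points in reflexive locally uniformly rotund Banach spaces, *Israel J. Math.*, **4** (1966), 213–216.

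3. J.-M. Augé, Perturbation of farthest points in weakly compact sets, arXiv:1204.2047.

4. M. F. Bidaut, Existence theorems for usual and approximate solutions of optimal control problems, *J. Optim. Theory Appl.*, **15** (1975), 393–411.

5. S. Cobzaş, Geometric properties of Banach spaces and the existence of nearest and farthest points, *Abstr. Appl. Anal.*, **2005**, no. 3, 259–285.

6. M. Edelstein, Farthest points of sets in uniformly convex Banach spaces, *Israel J. Math.*, **4** (1966), 171–176.

7. M. K. Fort, Jr., Points of continuity of semi-continuous functions, *Publ. Math. Debrecen*, **2** (1951), 100–102.

8. I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, Amer. Math. Soc., Providence, 1969.

9. T. Hoheisel and E. Paquette, Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization, arXiv:2205.08442.

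10. C. Houdayer and Y. Ueda, Asymptotic structure of free product von Neumann algebras, *Math. Proc. Cambridge Philos. Soc.*, **161** (2016), 489–516.

11. K. S. Lau, Farthest points in weakly compact sets, *Israel J. Math.*, **22** (1975), 168–174.

12. L. H. Peng, C. Li and J. C. Yao, Generic well-posedness for perturbed optimization problems in Banach spaces, *Taiwanese J. Math.*, **14** (2010), 1351–1369.

13. W. Pusz and S. L. Woronowicz, Functional calculus for sesquilinear forms and the purification map, *Rep. Math. Phys.*, **8** (1975), 159–170.

14. E. Rozema, Almost Chebyshev subspaces of $L^1(\mu;E)$, *Pacific J. Math.*, **53** (1974), 585–604.

15. W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, New York, 1987.

16. S. B. Stechkin, Approximation properties of sets in normed linear spaces, *Rev. Math. Pures Appl.*, **8** (1963), 5–18.

17. M. Takesaki, *Theory of Operator Algebras I*, Springer-Verlag, New York, 1979.
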